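\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,mathrsfs,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{{\mathbb R}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\sD}{{\mathscr D}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\ff}{{\mathfrak f}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[An Abel--Ruffini Theorem for Chen--Fliess Series]
{An Abel--Ruffini Theorem for Nonrecursive Interconnections of Parameter Dependent Chen--Fliess Series}
\author{Claude}
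\date{Autonomous unpublished manuscript}

\begin{abstract}
It is determined when a static nonlinear feedback loop around a linear distributed plant equals, as a formal series, a finite interconnection of parameter dependent Chen--Fliess series with no closed loop. The plant is scalar and time-invariant, the plant and the nonlinearity have analytic coefficients, and the input is distributed. Such a representation exists if and only if the loop becomes a family of lumped systems in a frame moving with a fixed vector field. In particular, an additively forced analytic scalar evolution equation, first order in time and of any spatial order and dimension, has one if and only if it is affine or first-order semilinear. The obstruction persists when the subsystems have arbitrary linear maps as coefficients. It also applies to the forced Euler and Navier--Stokes equations on a torus.
\end{abstract}

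\maketitle

\tableofcontents

\section{Introduction}

A Chen--Fliess series describes a nonlinear input-output system as a weighted sum of iterated integrals of the input \cite{Fliess_81,Fliess_83}. For lumped systems this description survives parallel, series and feedback interconnection \cite{Ferfera_80,Gray-Li_05,Gray-etal_14,Gray-EF_20}, so that an entire network collapses to one series. Gray and Pham \cite{Gray-Pham_24} carried the construction over to distributed systems by taking the weights to be differential operators in a spatial parameter $\theta$. They solved linear PDEs in this form, treated parallel connections, and gave a sufficient condition for a series connection to remain in the class. They suggested that nonlinear forced PDEs might also be represented by such series, and they left feedback open.

Since one series need not suffice even for a cascade, the natural class to consider consists of all finite {\em nonrecursive} interconnections, that is, those without a closed loop. This class plays the role of solutions in closed form. It contains the solution operators of linear evolution equations, all analytic nonlinear ODEs running independently at each point of space, and all finite compositions of these. The question is which nonlinear PDEs, or which feedback loops, belong to it.

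In this paper, the question is answered for every loop $y=G[u+f(y)]$ in which $G$ is a scalar, linear, time-invariant parameter dependent series and $f$ is a power series in finitely many spatial derivatives of $y$, both with analytic coefficients. Once the affine part of $f$ has been absorbed, a nonlinear loop is nonrecursive if and only if $f$ contains no derivatives and the impulse response of $G$ is a function times the flow of one vector field. Two series then suffice, and otherwise no finite number does. It follows that for analytic $F$ and analytic initial data, the equation
\[
\frac{\partial y}{\partial t}=F\big(\theta,(\partial^\alpha y)_{|\alpha|\leq p}\big)+u(\theta,t)
\]
is solved by a nonrecursive interconnection exactly when it is affine or first-order semilinear. It also follows that the class is not closed under feedback. The forced cubic Schr\"odinger equation and the forced Euler and Navier--Stokes equations on a torus are excluded as well.

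All of these statements concern exact equality of formal series, with an input that is free to vary in space. No convergence or growth condition is imposed on the subsystems. In the negative results, the subsystems may even have nonlocal coefficients and use additional copies of the parameter.

The method has two antecedents. Descending through a cascade along a chain of subgroups or subalgebras is the idea behind Arnold's proof of the Abel--Ruffini theorem \cite{Alekseev_04}, Krohn--Rhodes theory \cite{Krohn-Rhodes_65}, and Krener's decomposition of finite dimensional control systems \cite{Krener_77}. See \cite{Heo-etal_26} for a recent Lie algebraic study of depth in sequence models. Solvability gives no obstruction here, however, because a single Chen--Fliess series can already have a free Lie algebra. Its place is taken by a {\em Capelli identity}. Such identities are known to detect finite rank over a commutative ring \cite{Razmyslov_94}. It is shown below that each subsystem satisfies one on probing inputs of bounded length, while families of differential operators of positive order violate any finite succession of them.

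Section~\ref{sec:signals} sets up the formal calculus. Section~\ref{sec:identity} derives the obstruction. Section~\ref{sec:feedback} classifies feedback loops and evolution equations, and the last section gives the conclusions.

\section{Formal Input-Output Maps}
\label{sec:signals}

Let $\Theta$ be a connected open subset of $\re^{\rm d}$ or the torus ${\mathbb T}^{\rm d}$. Let $R=C^\infty(\Theta)$, and let $\sD$ be the ring of differential operators with coefficients in $R$. A parameter dependent Chen--Fliess series \cite{Gray-Pham_24} over $X=\{x_0,\ldots,x_m\}$ is a formal sum
\begin{equation}\label{eq:PDCF}
F_c[u]=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u],\qquad (c,\eta)\in\sD,
\end{equation}
where $E_\emptyset=1$, $E_{x_i\eta}[u](\theta,t)=\int_0^tu_i(\theta,\tau)E_\eta[u](\theta,\tau)\,d\tau$, and $u_0=1$. A setting is first needed in which arbitrary interconnections of such series can be compared.

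\subsection{Signals}

Let $\cI$ be a real vector space of input values, usually $R^m$. Put $\cE=\re e_0\oplus e_1(\cI)$, where $e_1(\cI)$ is a copy of $\cI$. Let $\cU$ be the tensor algebra of $\cE$ over $\re$, graded by length, and let $\fg\subset\cU$ be the Lie algebra generated by $\cE$. The usual cocommutative coproduct is written $\Delta a=\sum a'\otimes a''$. It is the algebra morphism for which $\Delta Y=Y\otimes1+1\otimes Y$ when $Y\in\fg$.

\begin{definition}
A {\bf signal} with values in a vector space $\cY$ is a linear map $y:\cU\to\cY$.
\end{definition}

To interpret this definition, apply constant inputs $\phi_1,\ldots,\phi_n$ in succession for durations $t_1,\ldots,t_n$. The value of $y$ on
\[
(e_0+e_1(\phi_n))\cdots(e_0+e_1(\phi_1))
\]
is the coefficient of $t_1\cdots t_n$ in the output, and these products span $\cU$. Thus a signal is a generating series in the sense of \cite{Fliess_81}, with the finite alphabet replaced by $\cE$. Its initial value is $y(1)$.

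The time $t$ and the integrated input $U$ are the signals that vanish outside of $\cE$ and satisfy $e=t(e)e_0+e_1(U(e))$ for $e\in\cE$. Linear maps act on signals by composition. Given any bilinear map on values, written as a product, define
\begin{equation}\label{eq:calculus}
(yv)(a)=\sum y(a')v(a''),\qquad
\Big(\int y\,dv\Big)(ea)=\sum y(a'')\,v(ea')
\end{equation}
for $e\in\cE$ and $a\in\cU$, with $(\int y\,dv)(1)=0$. Integration by parts and the rule $\int y\,d(\int z\,dv)=\int yz\,dv$ follow directly. Write $Jy=\int y\,dt$, so that $(Jy)(ea)=t(e)y(a)$.

A {\em formal map} between vector spaces is a sum $F=\sum_{n\geq0}F_n$, where $F_n$ is the diagonal of a symmetric $n$-linear map. If $z(1)=0$, then $F_n(z)$ vanishes in degrees below $n$, and so $F(z)$ is a signal. All infinite sums of signals below are likewise finite in each degree.

The next lemma allows a signal to be used as an input.

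\begin{lemma}\label{le:substitution}
Let $v$ be an $\cI$-valued signal with $v(1)=0$, possibly over another input space. There is a substitution $y\mapsto y[v]$ that sends $t$ to $t$ and $U$ to $v$, and that commutes with linear maps, products, integrals and degreewise finite sums.
\end{lemma}

\begin{proof}
Let $\omega=te_0+e_1(v)$. Define a $\cU$-valued signal $\Xi$ by $\Xi(1)=1$ and $\Xi(ea)=\sum\omega(ea')\Xi(a'')$, and put $y[v]=y\circ\Xi$. The map $\Xi$ does not increase degrees, and its component in $\cE$ is $\omega$. Since the values of $\omega$ are primitive, induction on the degree gives $\Delta\Xi=(\Xi\otimes\Xi)\Delta$. Hence products are preserved. For integrals,
\begin{align*}
\Big(\int y\,dz\Big)(\Xi(ea))&=\sum y(\Xi(a'''))\,z\big(\omega(ea')\Xi(a'')\big)\\
&=\sum y(\Xi(a''))\,z(\Xi(ea')).\qedhere
\end{align*}
\end{proof}

\subsection{Nonrecursive Interconnections}

Let $\cR$ be a commutative unital real algebra. For $\cR$-valued signals $v_1,\ldots,v_n$ and $v_0=t$, define
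\[
I_\emptyset[v]=1,\qquad I_{x_j\eta}[v]=\int I_\eta[v]\,dv_j .
\]
The signal $I_\eta[v]$ vanishes in degrees below $|\eta|$. When $\cR=R$ and $v=U$, it is the signal of $E_\eta[u]$.

\begin{definition}\label{de:nonrecursive}
A signal $y$ is {\bf nonrecursive} if there are signals $w_0=U,w_1,\ldots,w_\kappa=y$, $\kappa\geq1$, such that for $1\leq k\leq\kappa$,
\begin{equation}\label{eq:node}
w_k=\sum_{\eta\in X_k^\ast}(c_k,\eta)\,I_\eta[v_{k1},\ldots,v_{kn_k}].
\end{equation}
Here $X_k=\{x_0,\ldots,x_{n_k}\}$ is finite, each $v_{kj}$ is the image of $(w_0,\ldots,w_{k-1})$ under a linear map into a commutative unital algebra $\cR_k$, and each $(c_k,\eta)$ is a linear map on $\cR_k$. Equation \eqref{eq:node} is called the $k$-th {\bf node}.
\end{definition}

The series \eqref{eq:PDCF} is one node. So is $Jw$ for any earlier signal $w$, and so is $F(w-w(1))$ for any formal map $F$. For the latter, take $\cR_k$ to be the symmetric algebra on the values of $w$ and use $(w-w(1))^n=n!\,I_{x_1^n}[w]$. This covers parallel sums and products, whether they are formed on one copy of $\Theta$ or on separate copies. The series connection $F_c[w]$ is the node driven by the components of $Jw$.

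Therefore every nonrecursive interconnection considered in \cite{Gray-Pham_24} satisfies Definition~\ref{de:nonrecursive}. The definition also admits direct feedthrough, integral operators in $\theta$, and formal nonlocal changes of variables. By Lemma~\ref{le:substitution}, if $y$ and $v$ are nonrecursive, then so is $y[v]$.

A feedback equation $y=F_c[u+F_d[y]]$ always has a unique solution among signals. Indeed, $y$ enters the right side only through $Jy$, so the equation determines $y$ in each degree from its values in lower degrees. The issue is whether this solution is nonrecursive.

\subsection{State Space Models}

Consider $\dot z=F(z)+Bu$, $z(0)=0$, on a vector space, where $F$ is a formal map and $B$ is linear. Its solution is the unique signal satisfying $z=JF(z)+BU$. Other initial states are handled by a translation. Assign a formal vector field $F_Y$ to each $Y\in\fg$ by linearity and the rules
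\begin{equation}\label{eq:brackets}
F_{e_0}=F,\qquad F_{e_1(\phi)}=B\phi,\qquad F_{[Y,Z]}=F_Y'F_Z-F_Z'F_Y .
\end{equation}
The following is Fliess's formula \cite{Fliess_83} in the present notation.

\begin{lemma}\label{le:Fliess}
For every $Y\in\fg$, $z(Y)=F_Y(0)$.
\end{lemma}

\begin{proof}
For $e\in\cE$, the shift $y\mapsto y(e\,\cdot)$ is a derivation of the products \eqref{eq:calculus}, and it sends $z$ to $F_e(z)$. Hence $\Phi(z)(Ya)=(\Phi'F_Y)(z)(a)$ for every formal map $\Phi$, $Y\in\cE$ and $a\in\cU$. This identity passes to brackets because the terms in $\Phi''$ cancel. Now let $\Phi$ be the identity map and $a=1$.
\end{proof}

\section{Identities of Nonrecursive Interconnections}
\label{sec:identity}

A nonrecursive interconnection is first shown to determine a chain of Lie algebras. Explicit elements are then constructed that descend this chain.

\subsection{The Chain of Kernels}

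\begin{lemma}\label{le:chain}
Let $y$ be as in Definition~\ref{de:nonrecursive}. There are Lie algebras $\fg=\fg_0\supseteq\fg_1\supseteq\cdots\supseteq\fg_\kappa$ and Lie morphisms $P_k:\fg_{k-1}\to\cR_k\langle X_k\rangle$ such that:
\begin{enumerate}
\item $\fg_k=\ker P_k$;
\item if $Y$ has degree at most $n$, then $P_k(Y)$ contains only words of length at most $n$;
\item $w_j(aY)=0$ whenever $Y\in\fg_k$, $a\in\cU$ and $1\leq j\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\fg_{k-1}$ has been constructed. For $a\in\cU$ put
\[
P_k(a)=\sum_{\eta\in X_k^\ast}I_\eta[v_{k1},\ldots,v_{kn_k}](a)\,\eta,
\qquad \omega=tx_0+\sum_{j=1}^{n_k}v_{kj}x_j .
\]
Property (2) is clear. From \eqref{eq:calculus}, $P_k(1)=1$ and $P_k(ea)=\sum\omega(ea')P_k(a'')$.

Let $Y\in\fg_{k-1}$. Then $\omega(eaY)=0$ for all $e\in\cE$ and $a\in\cU$, because $t$ and $U$ vanish in degrees above one and (3) applies to $w_1,\ldots,w_{k-1}$. The claim is that
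\begin{equation}\label{eq:multiplicative}
P_k(aY)=P_k(a)P_k(Y),\qquad a\in\cU .
\end{equation}
This holds for $a=1$. By induction on the degree,
\begin{align*}
P_k(eaY)&=\sum\omega(ea'Y)P_k(a'')+\sum\omega(ea')P_k(a''Y)\\
&=\sum\omega(ea')P_k(a'')P_k(Y)=P_k(ea)P_k(Y).
\end{align*}
Thus $P_k$ restricts to a Lie morphism on $\fg_{k-1}$. Let $\fg_k$ be its kernel. If $Y\in\fg_k$, then $P_k(aY)=0$ by \eqref{eq:multiplicative}, and so $w_k(aY)=0$ by \eqref{eq:node}.
\end{proof}

\subsection{Capelli Elements}

Fix $\theta^\ast\in\Theta$ and let $\cO=\re[[\theta-\theta^\ast]]$. By Borel's theorem, the Taylor map $j^\infty:R\to\cO$ has a linear right inverse $\sigma$. Let $\sD_\cO$ be the ring of differential operators with coefficients in $\cO$. Orders add under composition, so $\sD_\cO$ has no zero divisors. Symbols lie in the integral domain $\cO[\zeta]$, $\zeta=(\zeta_1,\ldots,\zeta_{\rm d})$, which is a Lie algebra under
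\[
\{b,k\}=\nabla_\zeta b\cdot\nabla_\theta k-\nabla_\theta b\cdot\nabla_\zeta k .
\]
A differential operator in one or several arguments that has a nonzero coefficient is a nonzero map. This is seen by evaluating it on the monomials given by a minimal multiindex with a nonzero coefficient.

Let $\ff$ be the free Lie algebra on the real vector space $\cO$. A linear map from $\cO$ into a Lie algebra extends uniquely to a Lie morphism on $\ff$, which will be denoted by the same letter. Given $\phi_0,\ldots,\phi_M\in\cO$, define a linear map $\cC:\cO\to\ff$ by
\begin{equation}\label{eq:Capelli}
\cC(\phi)=\sum_{\pi}\sgn(\pi)\,
\ad\big(\ad_{\phi_0}^{1}\phi_{\pi(1)}\big)\cdots
\ad\big(\ad_{\phi_0}^{M}\phi_{\pi(M)}\big)\,\phi ,
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\ldots,M\}$. The values of $\cC$ are homogeneous of one fixed degree.

\begin{lemma}\label{le:Capelli}
Let $\cR$ be a commutative algebra. If a linear map $\rho:\cO\to\cR\langle X\rangle$ takes its values in the $\cR$-span of fewer than $M$ words, then $\rho\circ\cC=0$.
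\end{lemma}

\begin{proof}
Since $\cR$ is central, $\rho(\cC(\phi))$ is an alternating $\cR$-multilinear function of $\rho(\phi_1),\ldots,\rho(\phi_M)$. These elements lie in a module with fewer than $M$ generators.
\end{proof}

Symbols of positive degree behave in the opposite way. Call $h:\cO\to\cO[\zeta]$ a {\em symbol family} if it is a nonzero map of the form $h(\phi)=\sum_\beta h_\beta\,\partial^\beta\phi$, where the sum is finite and all the $h_\beta$ are homogeneous in $\zeta$ of the same positive degree. If $h$ has order $q$ in $\phi$, its {\em leading part} is $\sum_{|\beta|=q}h_\beta\xi^\beta\in\cO[\zeta,\xi]$.

\begin{lemma}\label{le:symbols}
For every symbol family $h$ and every $M\geq1$, there exist $\phi_0,\ldots,\phi_M$ such that $h\circ\cC$ is a symbol family.
\end{lemma}

\begin{proof}
The bracket of homogeneous symbols of degrees $p,p'\geq1$ is homogeneous of degree $p+p'-1\geq1$. So $h\circ\cC$ has the required form, and it only needs to be made nonzero.

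Suppose that $k$ is a symbol family of order $n$ with leading part $K(\xi)$, and that $b$ is homogeneous of positive degree. Then $\phi\mapsto\{b,k(\phi)\}$ has order at most $n+1$, and its part of that order is
\begin{equation}\label{eq:leading}
(\xi\cdot\nabla_\zeta b)\,K(\xi).
\end{equation}
By Euler's identity this is nonzero when $b\neq0$.

Let $q$ be the order of $h$, and choose $\phi_0$ with $h(\phi_0)\neq0$. It follows that
\[
k_j(\phi)=\ad_{h(\phi_0)}^{\,j}h(\phi),\qquad j\geq0,
\]
is a symbol family of order exactly $q+j$. Let $K_j$ be its leading part and $p_j\geq1$ its degree in $\zeta$.

Regard $\det(k_j(\phi_i))_{i,j=1}^M$ as a differential operator in $\phi_1,\ldots,\phi_M$. Its part of highest total order is $\det(K_j(\xi_i))$, where $\xi_1,\ldots,\xi_M$ are independent vector variables. The $M!$ terms of this determinant are nonzero and have different multidegrees. Hence $\phi_1,\ldots,\phi_M$ can be chosen so that $\det(k_j(\phi_i))\neq0$.

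Applying \eqref{eq:leading} $M$ times shows that the part of $h(\cC(\phi))$ of order $q+M$ in $\phi$ is
\[
\det\big(\xi\cdot\nabla_\zeta k_j(\phi_i)\big)\,K_0(\xi).
\]
At $\xi=\zeta$ the determinant equals $p_1\cdots p_M\det(k_j(\phi_i))\neq0$. Thus both factors are nonzero elements of $\cO[\zeta,\xi]$, and so is their product.
\end{proof}

\subsection{The Obstruction}

A {\em probe} is a linear map $S:\cO\to\fg$ whose values have bounded degree. The three lemmas combine to give the main theorem of this section.

\begin{theorem}\label{th:identity}
Let $y$ be a nonrecursive signal with $\kappa$ nodes, $S$ a probe, and $h$ a symbol family. Then there exist homogeneous $\Lambda_1,\ldots,\Lambda_\kappa\in\ff$ such that $h(\Lambda_k)\neq0$ for every $k$, and
\[
y\big(a\cdot\ad S(\Lambda_\kappa)\cdots\ad S(\Lambda_1)Z\big)=0
\]
for all $a\in\cU$ and $Z\in\fg$.
\end{theorem}

\begin{proof}
Linear maps $T_k:\cO\to\ff$, each with values of one fixed degree, will be constructed so that $S\circ T_k$ takes values in $\fg_k$ and $h\circ T_k$ is a symbol family. Let $T_0$ be the inclusion.

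Given $T_{k-1}$, the values of $S\circ T_{k-1}$ on $\cO$ have bounded degree. Since $X_k$ is finite, Lemma~\ref{le:chain}(2) shows that $\rho=P_k\circ S\circ T_{k-1}$ maps $\cO$ into the $\cR_k$-span of finitely many words. Let $M$ exceed their number. Choose $\cC$ by applying Lemma~\ref{le:symbols} to $h\circ T_{k-1}$, and put $T_k=T_{k-1}\circ\cC$. Then $h\circ T_k$ is a symbol family, and $P_k\circ S\circ T_k=\rho\circ\cC=0$ by Lemma~\ref{le:Capelli}. This completes the construction.

Choose $\Lambda_k\in T_k(\cO)$ with $h(\Lambda_k)\neq0$. Because $\fg_k$ is an ideal in $\fg_{k-1}$, the map $\ad S(\Lambda_k)$ sends $\fg_{k-1}$ into $\fg_k$. The iterated bracket therefore lies in $\fg_\kappa$, and Lemma~\ref{le:chain}(3) gives the result.
\end{proof}

\begin{corollary}\label{co:test}
Let $y$ be a nonrecursive $\cO$-valued signal and $S$ a probe. Let $\ell(\phi)=\sum_\beta(\partial^\beta\phi)\ell_\beta$ be a finite sum with $\ell_\beta\in\sD_\cO$. Suppose that there are $a\in\cU$, a nonzero $D\in\sD_\cO$, and elements $Z(\chi)\in\fg$ such that
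\begin{equation}\label{eq:test}
y\big(a\cdot\ad S(\phi_n)\cdots\ad S(\phi_1)Z(\chi)\big)=D\,\ell(\phi_n)\cdots\ell(\phi_1)\chi
\end{equation}
for all $n\geq1$ and $\phi_1,\ldots,\phi_n,\chi\in\cO$. Then every $\ell(\phi)$ is a multiplication operator.
\end{corollary}

\begin{proof}
Otherwise the largest order $p$ of the $\ell_\beta$ is positive, and the degree $p$ symbol $h(\phi)$ of $\ell(\phi)$ is a symbol family. If $\Lambda\in\ff$ is homogeneous of degree $n$, then $\ell(\Lambda)$ has order at most $n(p-1)+1$, and its symbol in that degree is $h(\Lambda)$. So the elements in Theorem~\ref{th:identity} satisfy $\ell(\Lambda_k)\neq0$. On the other hand, expanding each $\ad S(\Lambda_k)$ into products of the maps $\ad S(\phi)$ and using \eqref{eq:test} gives $D\,\ell(\Lambda_\kappa)\cdots\ell(\Lambda_1)=0$. This is impossible in $\sD_\cO$.
\end{proof}

The probes in the following examples are brackets of the drift with constant forces. Such brackets are familiar from controllability theory \cite{Agrachev-Sarychev_05}.

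\begin{example}
Consider Burgers' equation $z_t=\nu z_{\theta\theta}-zz_\theta+u$ with $\nu\geq0$ and smooth initial data. Let $S(\phi)=[e_0,e_1(\sigma\phi)]$ and $Z(\chi)=e_1(\sigma\chi)$. The vector field of $Z(\chi)$ is constant. That of $S(\phi)$ is affine with linear part $z\mapsto-((\sigma\phi)z)_\theta$. By \eqref{eq:brackets} and Lemma~\ref{le:Fliess}, the signal $y=j^\infty z$ satisfies \eqref{eq:test} with $a=1$, $D=1$ and $\ell(\phi)=-\phi\partial-\phi_\theta$. Hence $z$ is not nonrecursive.
\end{example}

\begin{example}
Consider $z_t=i\nabla^2z+i|z|^2z+u$ with complex-valued $z$ and $u$ and zero initial data. With $\varphi=\sigma\phi$, the vector field of
\[
Y(\phi)=[[e_0,e_1(\varphi)],e_1(1)]+[[e_0,e_1(i\varphi)],e_1(i)]
\]
is $2i\varphi(2z+\bar z)+2i\varphi(2z-\bar z)=8i\varphi z$. So the vector field of $S(\phi)=[e_0,Y(\phi)]$ vanishes at the origin and has linear part $-8[\nabla^2,\varphi]$. This is a real operator of order one for nonconstant $\varphi$. Corollary~\ref{co:test}, applied to $j^\infty\operatorname{Re}z$ with $Z(\chi)=e_1(\sigma\chi)$, shows that $z$ is not nonrecursive.
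\end{example}

Theorem~\ref{th:identity} also applies to equations that are not local.

\begin{corollary}\label{co:NS}
Let ${\rm d}\geq2$ and $\nu\geq0$. Let $\cI$ be the space of smooth divergence-free vector fields on ${\mathbb T}^{\rm d}$, and let ${\mathbb P}$ be the Leray projection onto $\cI$. For any initial state in $\cI$, the solution of
\[
z_t=\nu\nabla^2z-{\mathbb P}(z\cdot\nabla z)+u
\]
is not nonrecursive.
\end{corollary}

\begin{proof}
Put $b_\phi=(\partial_2\sigma\phi,-\partial_1\sigma\phi,0,\ldots,0)$ and $S(\phi)=[e_0,e_1(b_\phi)]$. The vector field of $S(\phi)$ is affine with linear part
\[
\ell(\phi)\chi=-{\mathbb P}(b_\phi\cdot\nabla\chi+\chi\cdot\nabla b_\phi),\qquad\chi\in\cI .
\]
Hence $z(\ad S(\phi_n)\cdots\ad S(\phi_1)e_1(\chi))=\ell(\phi_n)\cdots\ell(\phi_1)\chi$.

Suppose that $z$ is nonrecursive. Apply Theorem~\ref{th:identity} with $h(\phi)=\zeta_2\partial_1\phi-\zeta_1\partial_2\phi$, which is the Taylor series of the symbol of $-b_\phi\cdot\nabla$. It gives $\ell(\Lambda_\kappa)\cdots\ell(\Lambda_1){\mathbb P}=0$.

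The commutator of a scalar vector field with a matrix pseudodifferential operator of order zero again has order zero. So on $\cI$, $\ell(\phi)$ is $-b_\phi\cdot\nabla$ plus an operator of order zero. For the same reason, $\ell(\Lambda_k)$ is $b_k\cdot\nabla$ plus an operator of order zero, where $j^\infty b_k\cdot\zeta=h(\Lambda_k)$. The operator $\ell(\Lambda_\kappa)\cdots\ell(\Lambda_1){\mathbb P}$ therefore has the principal symbol
\[
\Big(I-\frac{\zeta\zeta^T}{|\zeta|^2}\Big)\prod_{k=1}^\kappa i\,b_k\cdot\zeta .
\]
The matrix is nonzero since ${\rm d}\geq2$, and the product has a nonzero Taylor series at $\theta^\ast$. This is a contradiction.
\end{proof}

\section{Feedback Interconnections}
\label{sec:feedback}

In this section the obstruction is shown to be the only one for static feedback around a scalar linear time-invariant plant. The result is then specialized to evolution equations.

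\subsection{Static Feedback}

Let the plant have the generating series $\sum_{k\geq0}g_k\,x_0^kx_1$, where the $g_k\in\sD$ have real analytic coefficients and are not all zero. Their orders are unrestricted. The impulse response of the plant is
\[
G(t)=\sum_{k\geq0}g_k\frac{t^k}{k!}.
\]
Let $f$ be a formal power series in finitely many derivatives $\partial^\alpha y$ with real analytic coefficients on $\Theta$. The closed loop $y=G[u+f(y)]$ is the unique signal satisfying
\begin{equation}\label{eq:loop}
y={\mathcal G}\big(U+Jf(y)\big),\qquad {\mathcal G}=\sum_{k\geq0}g_kJ^k .
\end{equation}

A constant term $f_0$ in $f$ is removed by the invertible substitution $U\mapsto U-f_0t$. A linear term $Ly$ is absorbed by replacing ${\mathcal G}$ with $(1-{\mathcal G}JL)^{-1}{\mathcal G}$, which is a plant of the same type. If nothing remains of $f$, then $y$ is a single linear series. The main theorem covers all the other cases.

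\begin{theorem}\label{th:main}
Let $G$ and $f$ be as above, and assume that $f$ is nonzero and has no constant or linear term. The following are equivalent:
\begin{enumerate}
\item[(a)] The closed loop \eqref{eq:loop} is nonrecursive.
\item[(b)] The series $f$ contains no derivatives of $y$, and $G(t)=\gamma(\theta,t)e^{tW}$, where $W=\sum_ia_i(\theta)\partial_i$ is an analytic vector field and $\gamma$ is a formal power series in $t$ whose coefficients are analytic functions.
\item[(c)] The closed loop is produced by two nodes with $\cR_1=\cR_2=R$ and coefficients in $\sD$.
\end{enumerate}
If these conditions hold and $f$ is a polynomial, then the loop also equals a finite combination of ordinary series and parallel connections of series of the form \eqref{eq:PDCF}.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (b). By Cauchy's formula for repeated integration, \eqref{eq:loop} reads
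\[
y=\int_0^t\gamma(\theta,t-\tau)e^{(t-\tau)W}\big(dU+f(y)\,d\tau\big),
\]
where the kernel is expanded in powers of $t$ and $\tau$. The operator $e^{-tW}$ is an automorphism of the algebra of $R$-valued signals. So $\tilde y=e^{-tW}y$ satisfies
\begin{equation}\label{eq:moving}
\tilde y=\int_0^t\tilde\gamma(\theta,t,\tau)\big(d\tilde U+\tilde f(\theta,\tau,\tilde y)\,d\tau\big),
\qquad \tilde U=\sum_{k\geq0}(-W)^kI_{x_1x_0^k}[U].
\end{equation}
Here $\tilde\gamma=e^{-tW}\gamma(\cdot,t-\tau)$, and $\tilde f$ is obtained by applying $e^{-\tau W}$ to the coefficients of $f$.

Take $\tilde U$ as the first node. The first equation in \eqref{eq:moving} contains no spatial derivatives, and series in the $I_\eta[\tilde U]$ with coefficients in $R$ are closed under products and integrals. Picard iteration thus shows that $\tilde y$ is such a series. So is $t^k\tilde y$, and it contains only words of length at least $k$. Therefore $y=\sum_kW^k(t^k\tilde y)/k!$ is a second node with coefficients in $\sD$. This proves (c).

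If $f$ is a polynomial of degree $n$, write $\tilde y=v+\tilde v$, where $v=e^{-tW}{\mathcal G}U$ is a linear series of the form \eqref{eq:PDCF}. Then $\tilde v=\int_0^t\tilde\gamma\,\tilde f(\theta,\tau,v+\tilde v)\,d\tau$. The same argument shows that $e^{tW}\tilde v$ is a series \eqref{eq:PDCF} with the inputs $v,v^2,\ldots,v^n$. Since $y={\mathcal G}U+e^{tW}\tilde v$, the last assertion follows.

It remains to show that (a) implies (b). This is done in four steps.

\medskip
\noindent{\em Step 1: An auxiliary system.}
Let $r$ be the least index with $g_r\neq0$. By analyticity, there is a point $\theta^\ast$ at which the principal symbol of $g_r$ and some coefficient of $f$ are both nonzero. The signal $j^\infty y[\sigma U]$ is nonrecursive and solves \eqref{eq:loop} over $\cO$. So from now on $R$ is replaced by $\cO$.

The operator $g_r:\cO\to\cO$ is onto. Indeed, after a linear change of coordinates, the equation $g_r\phi=\psi$ can be solved for its highest derivative in $\theta_1$, and a solution is then found recursively in powers of $\theta_1-\theta_1^\ast$. Let $g_r^\dagger$ be a linear right inverse, and put $\Gamma=\sum_kg_{r+k}J^k$. Then $H=g_r^\dagger(\Gamma g_r^\dagger)^{-1}$ is a power series in $J$ whose coefficients are linear maps, and ${\mathcal G}H=J^r$.

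Now take two inputs $u_1,u_2$, with corresponding generators $e_1(\phi),e_2(\phi)$ of $\cE$. Define
\[
V=J^rU_1,\qquad w=y\big[HU_1-Jf(V)+U_2\big]-V .
\]
The signal $w$ is nonrecursive. By Lemma~\ref{le:substitution} it satisfies
\[
w={\mathcal G}\big(U_2+J(f(V+w)-f(V))\big).
\]
On sequences $z=(z_0,z_1,\ldots)$ in $\cO$, define $(Az)_k=z_{k+1}$, $(B\chi)_k=g_k\chi$ and $Cz=z_0$, so that $CA^kB=g_k$. Then $w=Cz$ and $V=V_0$ for the system
\begin{gather*}
\dot V_j=V_{j+1}\quad(0\leq j<r),\qquad \dot V_r=u_1,\\
\dot z=Az+B\big(f(V_0+Cz)-f(V_0)+u_2\big)
\end{gather*}
with zero initial state. Since $z_k=Jz_{k+1}$ for $k<r$, it follows that $w(e_0^ra)=z_r(a)$ for all $a\in\cU$.

Call $Y\in\fg$ {\em stationary} if $F_Y(0)=0$ and $F_Y'(0)$ preserves the subspace $V_0=\cdots=V_r=0$. Let $\widehat Y$ be the restriction of $F_Y'(0)$ to this subspace. The stationary elements form a Lie algebra on which $Y\mapsto\widehat Y$ is a Lie morphism, and $\widehat{e_0}=A$.

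Suppose that a probe $S$ has stationary values and satisfies
\begin{equation}\label{eq:intertwine}
\widehat S(\phi)B=B\,\ell(\phi),
\end{equation}
with $\ell$ of the form in Corollary~\ref{co:test}. By \eqref{eq:brackets} and Lemma~\ref{le:Fliess}, $w$ then satisfies \eqref{eq:test} with $a=e_0^r$, $D=g_r$ and $Z(\chi)=e_2(\chi)$. Thus {\em every $\ell(\phi)$ arising in \eqref{eq:intertwine} is a multiplication operator.}

\medskip
\noindent{\em Step 2: The nonlinearity.}
The vector field of $K(\phi)=\ad_{e_0}^re_1(\phi)$ is constant, with $V_0$-component $\phi$ and all other components zero. Fix $k\geq2$ and $\psi_1,\ldots,\psi_{k-2}\in\cO$. Let $Q(\phi)$ be obtained from $e_0$ by bracketing on the right with $K(\psi_1),\ldots,K(\psi_{k-2})$ and $K(\phi)$ in turn. The vector field of $Q(\phi)$ has zero $V$-components, and its $z$-component is
\[
B\big(f^{(k-1)}(V_0+Cz)-f^{(k-1)}(V_0)\big)(\psi_1,\ldots,\psi_{k-2},\phi).
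\]
So $Q(\phi)$ is stationary, and
\[
\widehat Q(\phi)=BN(\phi)C,\qquad N(\phi)=f^{(k)}(0)(\psi_1,\ldots,\psi_{k-2},\phi,\,\cdot\,)\in\sD_\cO .
\]

Suppose that $N(\psi)\neq0$ for some $\psi$. If $r=0$, then $S=Q$ satisfies \eqref{eq:intertwine} with $\ell(\phi)=N(\phi)g_0$. If $r\geq1$, then $CB=0$, and the probe $S(\phi)=[Q(\psi),\ad_{e_0}^{2r}Q(\phi)]$ satisfies \eqref{eq:intertwine} with
\begin{align*}
\ell(\phi)&=N(\psi)\sum_{j=0}^{2r}(-1)^j\binom{2r}{j}g_{2r-j}N(\phi)g_j\\
&=(-1)^r\binom{2r}{r}N(\psi)g_rN(\phi)g_r .
\end{align*}
Since orders add, in either case $g_r$ and every $N(\phi)$ are multiplication operators.

Some $N$ is nonzero because $f\neq0$. Hence $g_r$ is a function, and it is a unit of $\cO$ by the choice of $\theta^\ast$. Moreover, each $f^{(k)}(0)$ has order zero in its last argument, and thus by symmetry in all of its arguments. So $f$ contains no derivatives of $y$. One of its coefficients is a unit, again by the choice of $\theta^\ast$. Taking the corresponding $k$, setting $\psi_i=1$, and dividing $\phi$ by a unit gives a stationary probe with
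\[
\widehat Q(\phi)=B\phi\,C .
\]

\medskip
\noindent{\em Step 3: The plant.}
Let $Y$ be a stationary probe for which $C\widehat Y(\phi)B$ has the form in Corollary~\ref{co:test}. The claim is that $C\widehat Y(\phi)B$ is a multiplication operator.

If $r\geq1$, then $S(\phi)=[Q(1),Y(\phi)]$ satisfies \eqref{eq:intertwine} with $\ell(\phi)=C\widehat Y(\phi)B$. If $r=0$, then $\Pi=Bg_0^{-1}C$ satisfies $\Pi^2=\Pi$ and $\Pi B=B$. Therefore $(T-\ad_\Pi^2T)B=\Pi TB$ for every linear map $T$. So
\[
S(\phi)=Y(\phi)-\ad_{Q(1/g_0)}^2Y(\phi)
\]
satisfies \eqref{eq:intertwine} with $\ell(\phi)=g_0^{-1}C\widehat Y(\phi)B$. In both cases the claim follows from Step~1.

For the rest of the proof, $s$ and $t$ are formal variables. Put $Q_t(\phi)=e^{t\ad e_0}Q(\phi)$, so that $\widehat Q_t(\phi)=e^{tA}B\phi\,Ce^{-tA}$. Apply the claim to each coefficient of $Q_t(\phi)$ and of $[Q_s(\phi),Q_t(1)]$. Since $Ce^{tA}B=G(t)$, the operators
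\begin{gather}
G(t)\,\phi\,G(-t),\label{eq:first}\\
G(s)G(t-s)G(-t)-G(t)G(s-t)G(-s)\label{eq:second}
\end{gather}
are multiplication operators.

Let $\gamma(t)=G(t)1$. As $g_r$ is a unit, $\gamma$ is $t^r$ times a unit of $\cO[[t]]$. Thus $G(t)=\gamma(t)\Phi(t)$ with $\Phi\in\sD_\cO[[t]]$, $\Phi(0)=1$ and $\Phi(t)1=1$.

The statement about \eqref{eq:first} extends by linearity to $\phi\in\cO[[t]]$. Hence $\Phi(t)\,\phi\,\Phi(-t)$ is a multiplication operator for all such $\phi$. Evaluation at $1$ shows that it is multiplication by the function $\Phi(t)\phi$. The case $\phi=1$ gives $\Phi(-t)=\Phi(t)^{-1}$. The general case then shows that $\Phi(t)$ is a ring automorphism of $\cO[[t]]$. In particular, $W=\Phi'(0)$ is a vector field.

Set $\Psi=\Phi(s)\Phi(t-s)\Phi(-t)$, so that $\Psi^{-1}=\Phi(t)\Phi(s-t)\Phi(-s)$. Moving the factors $\gamma$ to the left in \eqref{eq:second} gives
\[
\mu_1\Psi-\mu_2\Psi^{-1}=\mu_3,
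\]
where $\mu_i\in\cO[[s,t]]$ and $\mu_1\neq0$. Suppose that $\Psi\neq1$. Since $\Psi+1$ is invertible, $\Psi^2\neq1$ as well. Then $\Psi$, $\Psi^{-1}$ and $1$ are distinct automorphisms of an integral domain, and the relation above contradicts Dedekind's theorem on the independence of characters. Hence $\Phi(s)\Phi(t-s)=\Phi(t)$. Differentiating in $s$ at $s=0$ gives $\Phi'(t)=W\Phi(t)$, so $\Phi(t)=e^{tW}$.

\medskip
\noindent{\em Step 4: Return to $\Theta$.}
The Taylor map is injective on analytic functions. So on all of $\Theta$ the series $f$ contains no derivatives and $g_r$ is a function. The coefficients $g_k1$ of $\gamma$ are analytic on $\Theta$.

Write $W=\sum_ia_i\partial_i$. The identity $G(t)=\gamma e^{tW}$ shows that the coefficient of $\partial_i^k$ in $g_{r+k}$ is $\binom{r+k}{k}g_ra_i^k$. The case $k=1$ exhibits $a_i$ as a quotient of analytic functions on $\Theta$. The other cases show that $g_ra_i^k$ is analytic for every $k$. The ring of analytic germs at any point has unique factorization, so the reduced denominator of $a_i$ there must be a unit. Thus $W$ is analytic, and $G(t)=\gamma e^{tW}$ holds on $\Theta$.
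\end{proof}

\subsection{Evolution Equations}

When the plant is given by a PDE, condition (b) can be read off from the equation.

\begin{corollary}\label{co:PDE}
Let ${\mathcal P}=\partial_t^q+\sum_{j<q}A_j\partial_t^j$, where $q\geq1$ and the $A_j\in\sD$ have analytic coefficients. Let $f$ be as in Theorem~\ref{th:main}. The solution of ${\mathcal P}y=f(y)+u$ with zero Cauchy data is nonrecursive if and only if $f$ contains no derivatives of $y$ and
\[
{\mathcal P}=\sum_{j=0}^qp_j(\theta)(\partial_t-W)^j
\]
for an analytic vector field $W$ and analytic functions $p_j$.
\end{corollary}

\begin{proof}
The impulse response of the plant is the unique solution of ${\mathcal P}G(t)=0$ with $G(t)=t^{q-1}/(q-1)!+O(t^q)$. For any $W$, one can write ${\mathcal P}=\sum_jp_j(\partial_t-W)^j$ with $p_j\in\sD$ and $p_q=1$. If $\gamma_j$ denotes the function $(\partial_t-W)^j\gamma$, then
\[
{\mathcal P}\big(\gamma e^{tW}\big)=\Big(\sum_{j=0}^qp_j\circ\gamma_j\Big)e^{tW}.
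\]
Suppose that $G(t)=\gamma e^{tW}$. Then the sum vanishes, and for $j<q$ the series $\gamma_j$ begins with $t^{q-1-j}/(q-1-j)!$. Comparing the coefficients of $1,t,\ldots,t^{q-1}$ shows in turn that $p_{q-1},\ldots,p_0$ are functions.

Conversely, if the $p_j$ are functions, solve $\sum_jp_j\gamma_j=0$ in formal power series with $\gamma=t^{q-1}/(q-1)!+O(t^q)$. Uniqueness gives $G(t)=\gamma e^{tW}$. Now apply Theorem~\ref{th:main}.
\end{proof}

\begin{corollary}\label{co:evolution}
Let $F$ be real analytic on $\Theta\times\re^n$, where $n$ is the number of multiindices with $|\alpha|\leq p$, and let $y_0$ be real analytic on $\Theta$. The solution of
\[
y_t=F\big(\theta,(\partial^\alpha y)_{|\alpha|\leq p}\big)+u,\qquad y(\theta,0)=y_0(\theta),
\]
is nonrecursive if and only if either $F$ is affine in $(\partial^\alpha y)_{|\alpha|\leq p}$ or
\[
F=\sum_{i=1}^{\rm d}a_i(\theta)\partial_iy+b(\theta,y).
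\]
\end{corollary}

\begin{proof}
Expand $F(y_0+v)=f_0+Lv+f(v)$, and remove $f_0$ by substitution. If $f=0$, then $F$ is affine by analyticity, and the solution is one linear series. Otherwise, apply Corollary~\ref{co:PDE} to ${\mathcal P}=\partial_t-L$. Its conditions say that $L$ has order at most one and that $f$ contains no derivatives. By analyticity, this is the second form of $F$.
\end{proof}

\begin{example}
The equation $y_t+y_\theta=y^2+u$ is solved by finitely many series and parallel connections. In contrast, no nonrecursive interconnection solves the forced Fisher equation $y_t=y_{\theta\theta}+y-y^2+u$ or the forced Korteweg--de Vries equation $y_t=-y_{\theta\theta\theta}-6yy_\theta+u$, for any analytic initial data.
\end{example}

\begin{example}
Add a nonlinearity to the second-order equation studied in \cite{Gray-Pham_24}:
\[
y_{tt}+\alpha_1y_{t\theta}+\alpha_2y_{\theta\theta}=y^3+u,
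\]
with real constants $\alpha_1,\alpha_2$ and zero data. By Corollary~\ref{co:PDE}, the solution is nonrecursive if and only if $\alpha_1^2=4\alpha_2$, that is, the two characteristic speeds coincide. In particular, the cubic wave equation has no nonrecursive solution, although its linear part is a cascade of two transport systems.
\end{example}

Finally, closure under feedback fails already for two monomials.

\begin{corollary}
Let ${\rm d}=1$, $c=x_1$ and $d=(\partial/\partial\theta)\,x_1^2$. The feedback interconnection $y=F_c[u+F_d[y]]$ is not nonrecursive.
\end{corollary}

\begin{proof}
If $y$ were nonrecursive, then so would be $w=Jy$. Since $F_d[y]=(w^2/2)_\theta$, this signal solves $w_{tt}=ww_\theta+u$ with zero data. This contradicts Corollary~\ref{co:PDE}.
\end{proof}

\section{Conclusions}

Every finite nonrecursive interconnection of parameter dependent Chen--Fliess series was shown to satisfy an iterated Capelli identity. For static feedback around a scalar linear time-invariant plant with analytic data, this is the only obstruction: a nonlinear loop can be eliminated exactly when it is lumped in a moving frame. The same identity rules out nonrecursive solutions of the forced Euler and Navier--Stokes equations on a torus.

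These results concern exact formal representation under distributed forcing. They do not limit approximation, since the Picard iterates of a loop are nonrecursive and match it through any prescribed degree. Nor do they apply to finitely many lumped inputs, for which every signal is a single node. A full classification for multivariable plants and for dynamic nonlinear feedback remains open.

\end{document}
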